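# The Optimal Query Cost of Sequential Evaluation of Large Language Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a universal constant, how many queries are needed to certify the accuracy of a large language model (LLM) on a fixed question set. Historical data supply a prior on the question-level correctness probabilities, but coverage must hold even when the prior is wrong. For every prior with independent questions, a myopic confidence sequence (CS) is optimal among all valid adaptive procedures. It draws half of its queries uniformly and half in proportion to the posterior predictive standard deviations. The result is nonasymptotic, loses no logarithmic factor, and needs no regularity condition on the prior. For dependent priors, including Bayesian factor models, the same CS is optimal up to one additive information term. No test-supermartingale construction can remove this term, and such constructions can be quadratically suboptimal. Finally, we give the optimal cost without historical data in closed form, together with a single procedure that attains it.

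## 1 Introduction

The benchmark score of an LLM is an average over many questions, and every answer has a cost. An evaluator may choose which question to ask next, repeat questions, and consult the records of earlier models. How many queries does the best such evaluator need to report the score with a guaranteed error bar?

Hsu and Shekhar [1], building on Wu, Nair and Candès [2], pose this as the joint design of a querying rule and a CS. They combine growth-oriented querying, prediction refinement and uniform exploration. Their width bounds are diagnostic, their experiments identify no best rule, and they suggest searching for better rules by reinforcement learning.

However, the cost that a good rule should aim for has not been identified. The usual reference is an oracle that knows all correctness probabilities and uses Neyman allocation [3]. The oracle's cost can be smaller than any attainable cost by an unbounded factor, because finding out which questions are predictable also takes queries. We therefore compare with the best procedure that has the same information as the evaluator.

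**Problem description.** A model is a vector $p\in[0,1]^N$. Each query of question $i$ returns a fresh $\mathrm{Ber}(p_i)$ answer, and the target is $\theta(p)=\frac1N\sum_i p_i$. Fix $\epsilon\in(0,1/10]$ and $\alpha\in(0,1/8]$, and put
$$L=\log(2/\alpha),\qquad \Lambda=L/\epsilon^2 .$$
A *procedure* queries adaptively, possibly at random, stops at a time $\tau$, and returns $\hat\theta$. It is *valid* if
$$\mathbb P_p\big(\tau<\infty,\ |\hat\theta-\theta(p)|>\epsilon\big)\le\alpha\qquad\text{for every }p\in[0,1]^N .$$
Any level-$\alpha$ CS stopped at width $2\epsilon$ gives a valid procedure. We summarize the historical data by a prior $\pi$ on $p$. In the spirit of Pratt [4], the prior is used only to measure efficiency:
$$\mathrm{OPT}(\pi)=\inf\{\mathbb E_\pi\tau:\ \text{the procedure is valid}\}.$$
The infimum includes procedures that look ahead, use biased estimators, or use no martingales. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only universal constants.

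**Contributions.** First, we characterize $\mathrm{OPT}(\pi)$ for every product prior and show that a myopic CS attains it. The main step is a lower bound that charges every valid procedure for learning about individual questions.

Second, for an arbitrary prior, the same CS costs $O(\mathrm{OPT}(\pi)+\sqrt{\Lambda H})$. Here $H$ is the information collected about any latent variable that makes the questions independent. For some priors, every test-supermartingale CS needs $\Omega(L/\epsilon^2)$ queries although $O(L/\epsilon)$ suffice.

Third, we give a prior-free CS that is optimal for all i.i.d. priors simultaneously. Its explicit cost shows when uniform sampling is optimal and how much historical data can save.

**Paper organization.** Section 2 reviews related work, and Section 3 constructs the CS. Sections 4 and 5 give the results with and without historical data. Section 6 concludes. The proofs are in Appendices A and B.

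## 2 Related work

Three lines of work are closest to ours.

**Confidence sequences under adaptive sampling.** Our CS is of empirical Bernstein type [5, 6]. Related constructions for LLM evaluation and stratified populations appear in [1, 7, 8]. Zhou, Xie and Liu [9] characterize growth-optimal designs. They prove first-order optimality as $\alpha\to0$ on a fixed pool, among tests based on prediction-corrected estimates. In that limit the cost of learning is negligible. Ramdas et al. [10] showed, for testing exchangeability, that supermartingales can be weak because they remain valid under an enlarged null. Our separation uses the same principle.

**Learning a Neyman allocation.** Carpentier and Munos [11] bound the worst-case regret to the oracle and find a cube-root dependence on the number of strata. Bayesian allocation rules are proposed in [12, 13]. Sarkar and Baichoo [14] point out that locating the questions favored by the oracle is costly. Cheng et al. [15] obtain sharp worst-case width rates when all runs of each task agree. Our bounds match separately for every product prior, including those for which learning dominates the cost.

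**Instance-optimal sequential estimation.** Constant-factor optimality is known for a single bounded mean [16], for block sampling [17], and for the fraction of positive coins in a mixture [18]. In our problem each question has its own arbitrary prior, and validity is also required outside that prior.

**Remark.** The estimator and the ingredients of our querying rule come from [2, 19]. What is new is their optimality. The proofs borrow the two-point decomposition used in Skorokhod embedding, the change-of-measure method [20], and the supermartingale stopping rule of Ma and Tzamos [21].

## 3 Test-supermartingale-based CSs with myopic selection

**Setting.** At round $t$, draw $I_t\sim q_t$ and observe its answer $Z_t$. Let $\mathcal F_t$ be the history. For predictable predictions $r_t\in[0,1]^N$ and bets $0\le\lambda_t\le\frac N2\min_iq_t(i)$, define
$$Y_t=\frac{Z_t-r_t(I_t)}{Nq_t(I_t)},\qquad \Phi_t=\theta(r_t)+Y_t,\qquad A_t=\sum_{j\le t}(\epsilon\lambda_j-\lambda_j^2Y_j^2),$$
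$$W_t(m)=\frac12\sum_{\pm}\exp\Big(\sum_{j\le t}\big[\pm\lambda_j(\Phi_j-m)-\lambda_j^2Y_j^2\big]\Big).$$

**Proposition 3.1 (Validity).** *The sets $C_t=\{m:W_t(m)<1/\alpha\}$ form a level-$\alpha$ CS. Stopping when $A_t\ge L$ and returning $\sum_j\lambda_j\Phi_j/\sum_j\lambda_j$ is a valid procedure.*

Write $\sigma(x)=\sqrt{x(1-x)}$, and $S(x)=\frac1N\sum_i\sigma(x_i)$ for a vector $x$. By Cauchy–Schwarz,
$$S(x)^2=\inf_{q}\sum_i\frac{x_i(1-x_i)}{N^2q(i)},$$
where $q$ ranges over positive probability vectors. Hence $S^2$ is concave.

**The myopic procedure.** Let $\mu_t=\mathbb E_\pi[p\mid\mathcal F_t]$, defined arbitrarily on histories of prior probability zero. Let $v_t=S(\mu_t)^2+\epsilon$, and use
$$r_{t+1}=\mu_t,\qquad q_{t+1}(i)=\frac1{2N}+\frac{\sigma(\mu_t(i))}{2NS(\mu_t)},\qquad \lambda_{t+1}=\frac{\epsilon}{8v_t}.\tag{1}$$
If $S(\mu_t)=0$, take $q_{t+1}$ uniform. Denote the resulting stopping time by $\tau^{\rm my}$.

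## 4 Optimal querying with historical data

### 4.1 Independent questions

A *pilot* reads the first $\nu_i$ answers to each question $i$, where $\nu_i\ge0$ is a bounded stopping time for that question's answers. Let $\bar\mu$ be the posterior mean after the pilot. Define
$$\Gamma(\pi)=\frac L\epsilon+\inf_{\text{pilots}}\ \mathbb E_\pi\Big[\sum_i\nu_i+\Lambda S(\bar\mu)^2\Big].$$
The infimum balances the cost of learning against the cost of Neyman allocation for the uncertainty that remains.

**Theorem 4.1 (Optimal cost for every product prior).** *For every $N$ and all distributions $G_1,\dots,G_N$ on $[0,1]$, the prior $\pi=G_1\otimes\dots\otimes G_N$ satisfies*
$$\mathrm{OPT}(\pi)\asymp\Gamma(\pi)\asymp\mathbb E_\pi\tau^{\rm my}.$$

For these priors, no refinement schedule or learned policy improves on (1) by more than a constant factor.

The difficulty lies in the lower bound. Slightly shifting each $p_i$ gives only the oracle cost
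$$T_0(p)=L/\epsilon+\Lambda S(p)^2\asymp\mathrm{OPT}(\delta_p).$$
We instead change the frequency of questions that look predictable but are not. Their answers carry little information until the first unexpected one. Unless the evaluator pays for a pilot, enough of these questions remain unresolved to move the score by more than $2\epsilon$.

### 4.2 Dependent questions

**Theorem 4.2 (Arbitrary priors).** *Let $\pi$ be any prior, and let $u$ be any latent variable given which $p_1,\dots,p_N$ are independent. Let $H$ be the mutual information between $u$ and the first $\lfloor\Lambda\rfloor$ rounds of the querying rule (1). Then*
$$\mathrm{OPT}(\pi)\le\mathbb E_\pi\tau^{\rm my}\lesssim\mathrm{OPT}(\pi)+\sqrt{\Lambda H}\lesssim\big(1+\sqrt{H/L}\big)\mathrm{OPT}(\pi).$$

The choice $u=p$ is always allowed, and the procedure does not depend on the choice.

**Corollary 4.3 (Factor models).** *Let $p_i=\mathrm{sigmoid}(\langle u,x_i\rangle+\xi_i)$, where $u\sim\mathcal N(0,I_d)$ and $\|x_i\|\le B$. The question effects $\xi_i$ may have arbitrary laws, provided that $u,\xi_1,\dots,\xi_N$ are independent. Then*
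$$\mathbb E_\pi\tau^{\rm my}\lesssim\mathrm{OPT}(\pi)+\epsilon^{-1}\sqrt{Ld\log(2+\Lambda B^2)}.$$

The additive term reflects a limitation of the whole framework of [1]. In that framework, $C_t=\{m:W_t(m)<1/\alpha\}$, where $W_t(m)$ is any product of nonnegative one-step factors. After every history, the next factor must have conditional mean at most one under every $p$ with $\theta(p)=m$. We call this a *test-supermartingale CS*. It includes both the betting and the reverse information projection constructions.

**Theorem 4.4 (Limit of test supermartingales).** *Let $12\epsilon\le\phi\le1/2$ and $N=2\lceil\phi\Lambda\rceil$. Under $\pi$, let the pairs $(p_{2j-1},p_{2j})$ be independent, equal to $(1,0)$ with probability $\phi$ and to $(0,1)$ otherwise. Then $\mathrm{OPT}(\pi)\asymp L/\epsilon$. Every test-supermartingale CS, under any querying rule, needs $\gtrsim\phi\Lambda$ expected queries to reach width $2\epsilon$. Moreover, for $u=p$,*
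$$\sqrt{\Lambda H}\lesssim\phi\Lambda\sqrt{\log(1/\phi)}.$$

At $\phi=1/2$, the gap is quadratic in $1/\epsilon$ and Theorem 4.2 is tight.

**Remark.** The querying rule in (1) depends on neither $\epsilon$ nor $\alpha$. Intersecting the CSs tuned to $(2^{-j},\alpha/j^2)$ for $j\ge4$ gives one level-$\alpha$ CS that meets the upper bound of Theorem 4.2 at all these pairs simultaneously.

## 5 Optimal querying without historical data

Write $\theta_1=\theta(p)$ and $\theta_0=1-\theta_1$. The probability that a random question gives the answer $b$ exactly $k$ times before giving the opposite answer is $U_b(k)$, where
$$U_0(k)=\frac1N\sum_ip_i(1-p_i)^k,\qquad U_1(k)=\frac1N\sum_i(1-p_i)p_i^k .$$
Define
$$T(p)=T_0(p)+\min\Big\{\Lambda\theta_0\theta_1,\ \sum_{b=0}^1\theta_b\min_{k\in\{1,2,\dots\}}\big(Nk+\Lambda U_b(k)\big)\Big\}.$$

**The prior-free procedure.** For $j=0,1,\dots$, set $n=2^j\lceil64L/\epsilon\rceil$ and run the following epoch with fresh queries. Steps 1 and 2 use zero bets.

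1. If $n<N$, query one uniform question. Set every prediction $r(i)$ equal to its answer, and let $q$ be uniform.
2. If $n\ge N$, query each question once and call its answer $r(i)$. Put $B_b=\{i:r(i)=b\}$, and repeat each $i\in B_b$ up to $\lfloor n/|B_b|\rfloor$ times. Give $i$ weight $R_i^{-1/2}$ if it first disagrees with $r(i)$ at repeat $R_i$, and weight zero if no disagreement is seen. Let $q$ be the equal mixture of the normalized weights and the uniform laws on $B_0$ and $B_1$. Replace any undefined component by the uniform law on all questions.
3. Bet for $n$ rounds with $r$, $q$ and $\lambda=4L/(n\epsilon)$. Abandon this step as soon as its running average of $Y_t^2$ exceeds $\epsilon/(2\lambda)$.

Stop when $A_t\ge L$, and call this time $\tau^{\rm free}$.

**Theorem 5.1 (Prior-free optimality).** *This procedure is valid, and the following hold.*

*(a) For every $p$, $\mathbb E_p\tau^{\rm free}\lesssim T(p)$.*

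*(b) For every $p$, $\mathrm{OPT}(G_p^{\otimes N})\gtrsim T(p)$, where $G_p$ is the empirical law of $p_1,\dots,p_N$.*

*(c) For every law $G$ on $[0,1]$, $\mathbb E_{G^{\otimes N}}\tau^{\rm free}\asymp\mathbb E_{G^{\otimes N}}T(p)\asymp\mathrm{OPT}(G^{\otimes N})$.*

Thus knowing the distribution of question difficulty saves at most a constant factor. If $T(p)<N$, then $T(p)\asymp L/\epsilon+\Lambda\theta_0\theta_1$, which uniform sampling attains. This gives one reason for the strong performance of uniform sampling at budgets below $N$, which is the range tested in [1]. In that range, larger savings require informative historical data.

**Corollary 5.2 (Value of perfect historical data).** *For every $p$,*
$$T(p)\lesssim N+\big(1+(N/L)^{1/3}\big)T_0(p).$$
*If $N\ge L$ and $\epsilon(N/L)^{2/3}\le1/2$, some $p$ has $T(p)\asymp(N/L)^{1/3}T_0(p)$.*

**Remark.** The myopic procedure is always valid, but under a wrong prior it may fail to stop. To guard against this, alternate independent runs of the two procedures, each at level $\alpha/2$, and stop when either does. For a product prior $\pi$, this costs $O(\mathrm{OPT}(\pi))$ under $\pi$ and $O(T(p))$ at every $p$.

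## 6 Conclusion

We characterized the optimal cost of sequential evaluation for all product priors, bounded the effect of dependence, and solved the problem without historical data. Our constants are large and unoptimized, so the results do not rank methods whose costs differ by a small factor. The myopic analysis uses exact posterior means, and the lower bound uses binary answers. Sharp constants, and a characterization of $\mathrm{OPT}$ under strong dependence, remain open.

## References

[1] C.-Y. Hsu and S. Shekhar. Efficient sequential evaluation of large language models. arXiv:2607.17409.

[2] S. Wu, Y. Nair and E. J. Candès. Efficient evaluation of LLM performance with statistical guarantees. arXiv:2601.20251.

[3] J. Neyman. On the two different aspects of the representative method. *JRSS*, 1934.

[4] J. W. Pratt. Length of confidence intervals. *JASA*, 1961.

[5] S. R. Howard, A. Ramdas, J. McAuliffe and J. Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. *Ann. Statist.*, 2021.

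[6] I. Waudby-Smith and A. Ramdas. Estimating means of bounded random variables by betting. *JRSS B*, 2024.

[7] Z. Zhou, Z. Ye, Z. Chen, B. Li and F. Liu. CELEUS: Certifiable and efficient LLM evaluation via e-processes. arXiv:2606.20820.

[8] J. V. Spertus, M. Sridhar and P. B. Stark. Sequential stratified inference for the mean. arXiv:2409.06680.

[9] D. Zhou, J. Xie and Y. Liu. Optimal labelling designs for sequential decisions on language model updates. arXiv:2611.29416.

[10] A. Ramdas, J. Ruf, M. Larsson and W. M. Koolen. Testing exchangeability: Fork-convexity, supermartingales and e-processes. *Int. J. Approx. Reason.*, 2022.

[11] A. Carpentier and R. Munos. Minimax number of strata for online stratified sampling given noisy samples. *ALT*, 2012.

[12] K. Morikawa, M. M. Pervin and J. K. Kim. TS-Neyman: Posterior sampling for adaptive stratified estimation. arXiv:2606.08418.

[13] Q. Shen et al. Speculative evaluation of stochastic LLMs. arXiv:2609.28560.

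[14] S. Sarkar and S. Baichoo. Cheap to draw, expensive to trust: Certifying test-time scaling curves. arXiv:2609.40190.

[15] Y. Cheng et al. Cost-efficient LLM evaluation: A framework for narrow confidence intervals under fixed budgets. arXiv:2609.29140.

[16] P. Dagum, R. Karp, M. Luby and S. Ross. An optimal algorithm for Monte Carlo estimation. *SIAM J. Comput.*, 2000.

[17] S. Narayanan, V. Rozhoň, J. Tětek and M. Thorup. Instance-optimality in I/O-efficient sampling and sequential estimation. arXiv:2410.14643.

[18] J. C. H. Lee and P. Valiant. Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins. arXiv:1904.09228.

[19] T. Zrnic and E. J. Candès. Active statistical inference. *ICML*, 2024.

[20] E. Kaufmann, O. Cappé and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.

[21] M. Ma and C. Tzamos. Buying information for stochastic optimization. *ICML*, 2023.

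## Appendix A. Technical lemmas

Given $p$, generate an infinite answer sequence for each question in advance. Each query reads the next entry. A transcript includes the procedure's internal randomness. By the chain rule, the KL divergence between two laws of a stopped transcript is the expected sum of the divergences of successive answers.

We write $\mathrm{kl}$ for the binary divergence, which satisfies $\mathrm{kl}(x,y)\le(x-y)^2/\sigma(y)^2$. By data processing and $L\ge4\log2$,
$$Q(E)\ge\tfrac12,\quad P(E)\le\alpha\quad\Longrightarrow\quad \mathrm{KL}(Q\|P)\ge\tfrac12\log\tfrac1\alpha-\log2\ge L/8.\tag{2}$$

**Lemma A.1 (Oracle bound).** *Every valid procedure satisfies $\mathbb E_p\tau\gtrsim T_0(p)$ for every $p$.*

*Proof.* Assume $\mathbb E_p\tau<\infty$ and, by symmetry, $\theta(p)\le1/2$. If $\theta(p')>\theta(p)+2\epsilon$, then (2) gives $\mathbb E_p\tau\cdot\max_i\mathrm{kl}(p_i,p_i')\ge L/8$.

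First take $p_i'=p_i+5\epsilon(1-p_i)$. Each divergence is at most $-\log(1-5\epsilon)\le7\epsilon$. This proves the lemma when $S(p)^2\le20\epsilon$.

Otherwise, let $x=5\epsilon/S(p)$, and raise $p_i$ by $x\sigma(p_i)$ whenever $\sigma(p_i)\ge2x$. Each increase is at most $(1-p_i)/2$, so each divergence is at most $2x^2$. The mean rises by at least $x(S(p)-2x)\ge5\epsilon/2$. ∎

**Lemma A.2 (First disagreement).** *Fix $p_i$. Let $\beta_i=p_i$ if the first answer is $0$, and $\beta_i=1-p_i$ otherwise. Let $R_i$ be the number of repeats until the first disagreement with that answer. With the convention $0\cdot\infty=0$,*
$$\mathbb E\beta_i=2\sigma(p_i)^2,\qquad \mathbb E[\beta_iR_i^{1/2}]\le2\sigma(p_i),\qquad \mathbb ER_i^{-1/2}\le6\sigma(p_i).$$

*Proof.* The identity and the bound $\mathbb E\sqrt{\beta_i}\le2\sigma(p_i)$ are immediate. Given $\beta_i=\beta>0$, the variable $R_i$ is geometric with mean $1/\beta$. Conditionally, Jensen's inequality gives $\mathbb E[\beta R_i^{1/2}]\le\sqrt\beta$. Also, $\mathbb ER_i^{-1/2}\le\sqrt\beta+\beta\sum_{r\le1/\beta}r^{-1/2}\le3\sqrt\beta$. ∎

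### A.1 The lower bound

Fix a product prior and a valid procedure with $\mathbb E\tau<\infty$. Put $n=K\mathbb E\tau$, where the universal constant $K\ge250$ is large enough that Lemma A.1 gives $\mathbb ET_0(p)\le n$. Set $s=\sqrt{n\Lambda}/N$ and $\delta=\sqrt{L/n}$. Then
$$s\sum_i\mathbb E\sigma(p_i)\le n,\qquad Ns\delta=\frac L\epsilon\le n,\qquad \frac\delta s=\frac{N\epsilon}n,\qquad s^2\le n^3.\tag{3}$$
Let $y_i(k)=\mathbb E[p_i(1-p_i)^k]/\mathbb E(1-p_i)^k$ be the posterior mean after $k$ zeros. If $p_i=1$ almost surely, set $y_i\equiv0$.

**Lemma A.3 (Cost of learning).** *If the real numbers $h_i\ge0$ satisfy $h_i\le s\sqrt{y_i(\lfloor h_i\rfloor)}$, then*
$$\sum_ih_i\,\mathbb E(1-p_i)\lesssim n.$$

*Proof.* We attach a random label to each question, independently across questions. The labels are used only in the analysis. Questions with $h_i\le2s\delta$ contribute at most $2n$ by (3), and their labels simply reveal $p_i$. For any other question, drop the index and put $k=\lfloor h\rfloor$ and $y=y(k)$. Thus $y\ge h^2/s^2>4\delta^2$.

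*Step 1: Reduction to two-point priors.* The function $f(x)=(x-y)(1-x)^k$ has mean zero under the question's prior $G$. On $\{f=0\}$, let the label reveal $p$. The rest of $G$ is a mixture of laws on pairs $a<y<c$. Indeed, take the mixing measure
$$\frac{f(c)-f(a)}{\int f_+\,dG}\,G(da)\,G(dc)\qquad\text{on }\{f(a)<0<f(c)\},$$
and give $c$ odds $o_0=-f(a)/f(c)$ against $a$. The label reveals the pair. With $\rho=(1-c)/(1-a)$,
$$o_0\rho^k=\frac{y-a}{c-y}.\tag{4}$$

Call the label *hard* if $a<y/2$ and $o_0\rho\le1$. For $x\ge y/2$, we have $h(1-x)\le\sqrt2\,s\sigma(x)$. In a pair with $o_0\rho>1$, the point $a$ contributes less to $\mathbb E(1-p)$ than $c$ does. Therefore
$$h\,\mathbb E(1-p)\le3s\,\mathbb E\sigma(p)+h\,\mathbb P(\text{hard},\ p=a).\tag{5}$$

If a hard label has $o_0>1$ and $p=c$, replace it with probability $1-1/o_0$ by a label revealing $p$. This preserves (5). The remaining hard labels have odds $o=\min(o_0,1)$.

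*Step 2: Properties of hard labels.* Put $\ell=\max(k-1,0)$ and $j=\lfloor\ell/4\rfloor$. We claim that
$$oc\rho^\ell\ge y/2.\tag{6}$$
For $k\ge1$, this follows from (4) and $o\ge o_0\rho$. For $k=0$, it follows from (4) and $c>y$.

We also have $c-a\ge c/2$, $\rho\le e^{-c/2}$ and $h\le\ell+2$. By (6), $a\le y/2\le ce^{-c\ell/2}$, so $a\ell\le1$ and $hy\le6$. The latter gives $h^3\le6s^2\le 6n^3$. Consequently,
$$(1-a)^j\ge3/4,\qquad h\le2n,\qquad h\le8(j+1).\tag{7}$$
Finally, $ch\le c\ell+2\le8e^{c\ell/8}\le8\rho^{-\ell/4}$, and $N\epsilon=L/(s\delta)\ge1/h$. Hence
$$\min(c-a,N\epsilon)\ge c\rho^{\ell/4}/8.\tag{8}$$

*Step 3: A perturbation that is hard to detect.* Let $Q$ be the original law. Under $P$, generate labels with the same distribution, but multiply the odds at each hard label by $e^\eta$, where $\eta=\delta/\sqrt{oc}$. By (6), $\eta\le1$. Draw a model $p'$ from these modified laws and run the procedure on it.

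Condition on the labels and consider a hard question. Let $w,w'$ be its current posterior weights on $c$ under $Q,P$, and let $\mu,\mu'$ be the corresponding posterior means. The posterior odds always differ by the factor $e^\eta$. Thus
$$0\le w'-w\le2\eta w(1-w),\qquad \mu'\ge\mu,\qquad 1-\mu'\ge(1-\mu)/e .$$
It follows that $\mathrm{kl}(\mu,\mu')\le11\eta^2V$, where
$$V=\frac{w^2(1-w)^2(c-a)^2}{\mu(1-\mu)}$$
is the conditional variance, under $Q$, of the next value of $w$.

Let $\tau_i$ count the queries of this question. The next value of $w$ is a $[0,1]$-valued function of a $\mathrm{Ber}(\mu)$ answer, so $V\le\mu$. While all previous answers are zero, $\mu\le a+oc\le2oc$. These queries therefore contribute at most $2oc\,\mathbb E\tau_i$ to $\mathbb E\sum V$.

For the same reason, a $1$ is observed with probability at most $2oc\,\mathbb E\tau_i$. After that, the $[0,1]$-valued martingale $w$ has expected remaining quadratic variation at most $1/4$. Thus $\mathbb E\sum V\le\frac52oc\,\mathbb E\tau_i$. Summing over questions and averaging over labels gives
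$$\mathrm{KL}(Q\|P)\le28\delta^2\mathbb E\tau=28L/K<L/8\tag{9}$$
for the joint law of the labels and the transcript.

We now define $p'$ under $Q$ as well. After stopping, independently change each hard coordinate with $p_i=a_i$ to $c_i$ with probability $(w_i'-w_i)/(1-w_i)$. Given the labels and the transcript, $p'$ has the same law under $Q$ as under $P$. So (9) still holds when $p'$ is included.

*Step 4: Many questions remain unresolved.* Work under $Q$. Suppose that $\sum_ih_i\mathbb E(1-p_i)>Cn$ for a large universal constant $C$. Let
$$X=\sum_ih_i\mathbf 1\{i\text{ is hard},\ p_i=a_i,\ \text{its first }j_i\text{ answers are }0\}.$$
The summands are independent and lie in $[0,2n]$. By (3), (5) and (7), $\mathbb EX\ge\frac34(C-5)n$. For large $C$, Chebyshev's inequality gives $X\ge2008n$ with probability at least $7/8$. Markov's inequality gives $\tau\le n$ with probability at least $7/8$.

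Call a hard question *unresolved* if it was queried at most $j_i$ times and returned only zeros. This is determined by the labels and the transcript. By (7), the questions queried more than $j_i$ times have total weight $\sum h_i\le8\tau$. So, with probability at least $3/4$,
$$\sum_{i\text{ unresolved}}h_i\ge2000n.\tag{10}$$

*Step 5: The score moves.* Condition on labels and a transcript satisfying (10). The variables $J_i=\min(p_i'-p_i,N\epsilon)$ are independent and lie in $[0,N\epsilon]$. An unresolved question has posterior odds $x\in[o\rho^{\ell/4},1]$, so
$$w'-w=\frac{x(e^\eta-1)}{(1+x)(1+xe^\eta)}\ge\frac{\eta o\rho^{\ell/4}}8 .$$
By (8), (6) and (3), the conditional mean of its $J_i$ is at least
$$\frac{\eta oc\rho^{\ell/2}}{64}=\frac\delta{64}\sqrt{oc\rho^\ell}\ge\frac{\delta h}{100s}=\frac{N\epsilon h}{100n}.$$
Hence $\sum_iJ_i$ has conditional mean $M\ge20N\epsilon$ and variance at most $N\epsilon M$. It exceeds $2N\epsilon$ with conditional probability at least $7/8$.

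Validity gives $|\hat\theta-\theta(p)|\le\epsilon$ with probability at least $7/8$. Altogether, the event $\{\tau<\infty,\ |\hat\theta-\theta(p')|>\epsilon\}$ has $Q$-probability at least $1/2$. Its $P$-probability is at most $\alpha$. By (2), this contradicts (9). ∎

**Lemma A.4 (A short pilot exists).** *There is a pilot with $L/\epsilon+\mathbb E[\sum_i\nu_i+\Lambda S(\bar\mu)^2]\lesssim n$.*

*Proof.* Let $g_i=\min\{1,s\sigma(\mathbb Ep_i)\}$. Let $k_i^0$ be the largest integer $k\ge0$ with $k\le s\sqrt{y_i(k)}$, and define $k_i^1$ likewise for $1-p_i$.

Apply Lemma A.3 with $h_i=k_i^0$, and again with $h_i=\frac12g_i\mathbf 1\{\mathbb Ep_i\le\frac12\}$. Repeat both applications with zeros and ones exchanged. This gives
$$\sum_iD_i\lesssim n,\qquad D_i:=g_i+k_i^0\,\mathbb E(1-p_i)+k_i^1\,\mathbb Ep_i.\tag{11}$$

If $g_i<1$, take $\nu_i=0$, so that $s\sigma(\bar\mu_i)=g_i$. Otherwise, read the first answer $b$, and continue until an answer differs or $k_i^b+1$ answers have been read. In both cases $\mathbb E\nu_i\le D_i$.

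If all answers equal $b$, maximality of $k_i^b$ gives $s\sigma(\bar\mu_i)\le k_i^b+1$. If an answer differs, then $R_i$ is observed. Since $\sigma(\bar\mu_i)^2\le\mathbb E[\beta_i\mid\text{pilot}]$, in this case
$$2\sigma(\bar\mu_i)\le R_i^{1/2}\,\mathbb E[\beta_i\mid\text{pilot}]+R_i^{-1/2}.$$
Lemma A.2 now gives $s\mathbb E\sigma(\bar\mu_i)\le D_i+4s\mathbb E\sigma(p_i)$. By (3) and (11),
$$\Lambda\big(\mathbb ES(\bar\mu)\big)^2=\big(Ns\,\mathbb ES(\bar\mu)\big)^2/n\lesssim n.$$

The $\bar\mu_i$ are independent. They are constant when $g_i<1$, and otherwise $\mathbb E\sigma(\bar\mu_i)^2\le2\mathbb E\sigma(p_i)^2$. Thus $\Lambda\operatorname{Var}S(\bar\mu)\le2\Lambda\mathbb ES(p)^2\le2n$. ∎

### A.2 The upper bound

Fix any prior and run the querying rule (1) indefinitely. Since $S^2$ is concave, $v_t\in[\epsilon,1/2]$ is a supermartingale. Following [21], let $\tau_0$ be the first $t$ with $\sum_{j<t}1/v_j\ge\Lambda$. Then
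$$L/\epsilon\le\tau_0\le\lfloor\Lambda\rfloor,\qquad \sum_{t<\tau_0}\frac1{v_t}\le2\Lambda,\qquad \Lambda\mathbb Ev_{\tau_0}\le\mathbb E\sum_{t<\tau_0}\frac{v_{\tau_0}}{v_t}\le\mathbb E\tau_0.\tag{12}$$
The last inequality follows from optional stopping.

**Lemma A.5 (Stopping time of the CS).** *$\mathbb E\tau^{\rm my}\le35\,\mathbb E\tau_0$.*

*Proof.* Let $\tau'$ be $\tau^{\rm my}$ truncated at a fixed horizon, and define
$$\Delta_t=\frac{(v_t-v_{t-1})^2}{v_tv_{t-1}^2}=\frac1{v_t}-\frac1{v_{t-1}}+\frac{v_t-v_{t-1}}{v_{t-1}^2}.$$
Telescoping and the supermartingale property give $\mathbb E\sum_t\Delta_t\le1/\epsilon$. Expanding the square gives $v_t\le2v_{t-1}+v_{t-1}^2\Delta_t$. By (1), $Y_t^2\le4$ and $\mathbb E[Y_t^2\mid\mathcal F_{t-1}]\le2v_{t-1}$. Therefore
$$\mathbb E\sum_{t\le\tau'}\lambda_t^2Y_t^2v_t\le\frac{\epsilon^2}{16}\Big(\mathbb E\tau'+\frac1\epsilon\Big).\tag{13}$$

Put $\Psi_t=(L+1-A_t)v_t$. On $\{t\le\tau'\}$, the predictable quantity $L+1-A_{t-1}-\epsilon\lambda_t$ is nonnegative. Hence, on this event, $\Psi_t\ge0$ and
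$$\mathbb E[\Psi_t\mid\mathcal F_{t-1}]\le\Psi_{t-1}-\epsilon^2/8+\mathbb E[\lambda_t^2Y_t^2v_t\mid\mathcal F_{t-1}].\tag{14}$$
Optional stopping for $v_t$ also gives
$$\mathbb E[\Psi_{\tau_0}\mathbf 1\{\tau_0<\tau'\}]\le2L\,\mathbb Ev_{\tau_0}+\mathbb E\sum_{t\le\tau_0\wedge\tau'}\lambda_t^2Y_t^2v_t.$$
Sum (14) over $\tau_0<t\le\tau'$, and use (12) and (13). This yields
$$\mathbb E(\tau'-\tau_0)_+\le16\,\mathbb E\tau_0+\tfrac12(\mathbb E\tau'+1/\epsilon).$$
So $\mathbb E\tau'\le34\mathbb E\tau_0+1/\epsilon\le35\mathbb E\tau_0$. Let the horizon tend to infinity. ∎

**Lemma A.6 (The myopic rule competes with every pilot).** *Let $u$ and $H$ be as in Theorem 4.2. Consider a pilot that may depend on $u$, and put $\bar\mu=\mathbb E[p\mid u,\text{pilot}]$. Then*
$$\mathbb E\tau_0\le6\,\mathbb E\sum_i\nu_i+18\Lambda\,\mathbb E\big[S(\bar\mu)^2+\epsilon\big]+7\sqrt{\Lambda H}.$$

*Proof.* Let the pilot and the myopic rule read the same answer sequences. Call question $i$ *finished* once the myopic rule has queried it at least $\nu_i$ times. Define
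$$\mu_t^u=\mathbb E[p\mid u,\mathcal F_t],\qquad \tilde\mu_t=\mathbb E[p\mid u,\text{pilot},\mathcal F_t],\qquad \tilde v_t=S(\tilde\mu_t)^2+\epsilon.$$
In the filtration defining $\tilde\mu_t$, the process $\tilde v_t$ is a supermartingale that starts at $S(\bar\mu)^2+\epsilon$.

Conditional independence gives $\tilde\mu_t(i)=\mu_t^u(i)$ for finished $i$. Hence $S(\mu_t)\le S_t^\circ+S(\tilde\mu_t)+e_t$, where
$$S_t^\circ=\frac1N\sum_{i\text{ unfinished}}\sigma(\mu_t(i)),\qquad e_t=\frac1N\sum_i\big|\sigma(\mu_t(i))-\sigma(\mu_t^u(i))\big|.$$
We split the times $t<\tau_0$ into three types.

*Type 1: $S_t^\circ>S(\mu_t)/3$.* The next query goes to an unfinished question with probability at least $1/6$. There are at most $\sum_i\nu_i$ such queries. So the expected number of these times is at most $6\mathbb E\sum_i\nu_i$.

*Type 2: $v_t\le9\tilde v_t$.* Put $a_t=1/\tilde v_t$ at these times and $a_t=0$ otherwise. By (12), $\sum_ta_t\le18\Lambda$. The process
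$$\sum_{j<t}a_j\tilde v_j+\Big(18\Lambda-\sum_{j<t}a_j\Big)\tilde v_t$$
is therefore a nonnegative supermartingale. Its first term counts the times of this type, so their expected number is at most $18\Lambda\mathbb E\tilde v_0$.

*Type 3: all other times.* Here $S(\mu_t)^2>9S(\tilde\mu_t)^2+8\epsilon$. Thus $e_t>S(\mu_t)/3$ and $v_t\le11e_t^2$. By Cauchy–Schwarz and (12), the number of these times is at most $(22\Lambda\sum_{t<\tau_0}e_t^2)^{1/2}$.

For $x=\sin^2\varphi$ and $y=\sin^2\psi$ with $\varphi,\psi\in[0,\pi/2]$,
$$(\sigma(x)-\sigma(y))^2\le\sin^2(\varphi-\psi)\le-2\log\cos(\varphi-\psi)\le\mathrm{kl}(x,y),$$
where the last step is Jensen's inequality. Since $q_{t+1}(i)\ge1/(2N)$, the chain rule for mutual information gives
$$\mathbb E\sum_{t<\tau_0}e_t^2\le2\sum_{t<\lfloor\Lambda\rfloor}\mathbb E\sum_iq_{t+1}(i)\,\mathrm{kl}\big(\mu_t^u(i),\mu_t(i)\big)=2H.$$
So the expected number of times of type 3 is at most $\sqrt{44\Lambda H}$. ∎

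## Appendix B. Proof of main theorems

### B.1 Proof of Proposition 3.1

Suppose $\theta(p)=m$, and put $x=m-\theta(r_t)=\mathbb E_p[Y_t\mid\mathcal F_{t-1}]$. We have $|\lambda_tY_t|\le1/2$, and $e^{z-z^2}\le1+z$ for $z\ge-1/2$. Each exponential factor therefore has conditional mean at most $(1\pm\lambda_tx)e^{\mp\lambda_tx}\le1$. A round with a zero bet has factor one. Ville's inequality gives coverage.

If $m\in C_t$ and $A_t\ge L$, then
$$\Big|\sum_j\lambda_j(\Phi_j-m)\Big|<L+\sum_j\lambda_j^2Y_j^2\le\epsilon\sum_j\lambda_j,$$
which proves validity. ∎

### B.2 Proof of Theorems 4.1 and 4.2

For a product prior, Lemma A.4 gives $\Gamma\lesssim\mathrm{OPT}$. Lemmas A.5 and A.6 with constant $u$ give $\mathbb E\tau^{\rm my}\lesssim\Gamma$. Proposition 3.1 gives $\mathrm{OPT}\le\mathbb E\tau^{\rm my}$. This proves Theorem 4.1.

For a general prior, fix a valid procedure with $\mathbb E\tau<\infty$. Apply Lemma A.4 conditionally on $u$, with $n=K\mathbb E[\tau\mid u]$. The pilot constructed there is measurable in $u$. Lemmas A.5 and A.6 then give $\mathbb E\tau^{\rm my}\lesssim\mathbb E\tau+\sqrt{\Lambda H}$, and we take the infimum over procedures. The last inequality of Theorem 4.2 follows from $\mathrm{OPT}\gtrsim L/\epsilon$. ∎

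### B.3 Proof of Corollary 4.3

Write $u=\tilde u+\gamma\zeta$, where $\gamma^2=(1+\Lambda B^2)^{-1}$ and the Gaussian vectors $\tilde u$ and $\zeta\sim\mathcal N(0,I_d)$ are independent. Let $P_u$ be the law of the first $\lfloor\Lambda\rfloor$ rounds given $u$.

Changing a logit by $z$ costs at most $z^2/8$ in binary divergence. Conditioning on the $\xi_i$ and using convexity therefore gives $\mathrm{KL}(P_u\|P_{\tilde u})\le\Lambda B^2\gamma^2\|\zeta\|^2/8$. Hence
$$H\le I(u;\tilde u)+\mathbb E\,\mathrm{KL}(P_u\|P_{\tilde u})\le\frac d2\log(1+\Lambda B^2)+\frac d8.$$
Apply Theorem 4.2. ∎

### B.4 Proof of Theorem 4.4

Draw $\lceil L/\epsilon\rceil$ independent uniform pairs and query both members of each. If every pair has exactly one correct answer, return $1/2$. Otherwise, use a fresh uniform sample and Hoeffding's inequality at level $\alpha/2$.

If $|\theta(p)-1/2|>\epsilon$, each pair fails the check with probability at least $2\epsilon$. All pairs then pass with probability at most $e^{-2L}\le\alpha/2$, so the procedure is valid. Under $\pi$, the check always passes. Together with Lemma A.1, this gives $\mathrm{OPT}\asymp L/\epsilon$.

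Now take a test-supermartingale CS. Let $m=1/2+3\epsilon$ and $t=\lfloor\phi\Lambda/1200\rfloor$. During the first $t$ rounds, at least half of the pairs are untouched. Define a law $P$ that answers each query from a modified posterior mean vector: all coordinates in untouched pairs are raised by a common amount, chosen to make the average $m$. This amount is at most $6\epsilon\le\phi/2$.

Under $P$, the process $W(m)$ is still a supermartingale, so it reaches $1/\alpha$ with probability at most $\alpha$. The divergence from the true transcript law to $P$ is at most $144t\epsilon^2/\phi<L/8$. By (2), under $\pi$ the process $W(m)$ reaches $1/\alpha$ by time $t$ with probability less than $1/2$.

The true value $1/2$ is rejected with probability at most $1/8$. Thus, with probability at least $3/8$, the width stays at least $3\epsilon$ through time $t$. The expected cost is therefore at least $3(t+1)/8\gtrsim\phi\Lambda$.

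Finally, $H$ is at most the entropy of $p$, which is $\lesssim N\phi\log(1/\phi)$. ∎

### B.5 Proof of Theorem 5.1

In step 3, $q(i)\ge1/(3N)$, $|Y_t|\le3$ and $\lambda\le2^{-j}/16$. Validity follows from Proposition 3.1.

**Part (a).** An abandoned epoch decreases $A_t$ by at most $9\lambda^2$, and these losses sum to less than one. An epoch that is not abandoned adds at least $n\epsilon\lambda/2=2L$. So the procedure stops by the end of the first such epoch. Each epoch uses at most $4n$ queries.

Let $V$ be the conditional second moment of $Y_t$ given steps 1 and 2. We claim that if $n\ge48T(p)$, then $\Lambda V\lesssim T(p)$ with probability at least $7/8$.

In step 1, $\mathbb EV=2\theta_0\theta_1$. In step 2, $V\le\frac3N\sum_i\beta_i$, so $\mathbb EV\le6\theta_0\theta_1$. Markov's inequality proves the claim when the first term attains the minimum in $T(p)$.

Otherwise, $n\ge T(p)\ge N$. Let $k_0,k_1$ attain the inner minima. If $|B_b|\le48N\theta_b$ for both $b$, each question in $B_b$ is allowed at least $k_b$ repeats. Then
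$$\frac V3\le\sum_b\frac{|B_b|}N\cdot\frac1N\sum_{i\in B_b}\beta_i\mathbf 1\{R_i>k_b\}+\Big(\frac1N\sum_iR_i^{-1/2}\Big)\Big(\frac1N\sum_i\beta_iR_i^{1/2}\Big).$$
The six factors have means at most $\theta_0$, $U_0(k_0)$, $\theta_1$, $U_1(k_1)$, $6S(p)$ and $2S(p)$, the last two by Lemma A.2. With probability at least $7/8$, none exceeds $48$ times its mean. This proves the claim.

The maximal inequality for averages of nonnegative i.i.d. variables bounds the conditional probability of abandonment by $2\lambda V/\epsilon=8\Lambda V/n$. Once $n$ exceeds a large constant times $T(p)$, each epoch is thus abandoned with probability at most $1/4$, independently of earlier epochs. The cost bounds double, so $\mathbb E_p\tau^{\rm free}\lesssim T(p)$.

**Parts (b) and (c).** Use the notation of Appendix A.1 for the prior $G^{\otimes N}$ and any valid procedure, and drop the index $i$. Put $\vartheta_b=\mathbb E\theta_b$. If $g<1$, then (11) gives
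$$\Lambda\vartheta_0\vartheta_1=(Ng)^2/n\lesssim n.$$
If $g=1$, put $k_b=k^b+1$. Maximality of $k^b$ gives $\mathbb EU_b(k_b)\le\vartheta_bk_b^2/s^2$. By (11),
$$N\vartheta_bk_b\lesssim n,\qquad \Lambda\vartheta_b\,\mathbb EU_b(k_b)\le(N\vartheta_bk_b)^2/n\lesssim n.$$

When $G$ is the empirical law of a fixed vector, the expectations of $\theta_b$, $U_b(k)$ and $S$ equal their values at that vector. Since also $L/\epsilon+\Lambda(\mathbb ES)^2\le n$, this proves (b).

For general $G$, we have $\mathbb E[\theta_0\theta_1]\le\vartheta_0\vartheta_1$. Separating the diagonal terms and using independence gives
$$\mathbb E[\theta_bU_b(k_b)]\le\vartheta_b\,\mathbb EU_b(k_b)+\frac{\mathbb EU_b(k_b)}N\le\vartheta_b\,\mathbb EU_b(k_b)+\mathbb ES(p)^2.$$
Thus $\mathbb ET(p)\lesssim n$ in both cases. Together with (a), this proves (c). ∎

### B.6 Proof of Corollary 5.2

Since $x(1-x)^k\le\sigma(x)/\sqrt k$, we have $U_b(k)\le S(p)/\sqrt k$. Taking $k=\max\{1,\lceil(\Lambda S(p)/N)^{2/3}\rceil\}$ gives
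$$T(p)\le T_0(p)+N+2N^{1/3}(\Lambda S(p))^{2/3}.$$
The upper bound follows because $(\Lambda S(p))^2\le T_0(p)^3/L$.

For tightness, give $\lceil N^{2/3}L^{1/3}\rceil$ questions the value $\gamma=\epsilon(N/L)^{2/3}$, and give the others the value zero. Then $T_0(p)\asymp L/\epsilon$, $\theta_0\ge1/2$ and $\Lambda\theta_1\asymp N/\gamma$. For every $k$, either $Nk\ge N/(2\gamma)$ or $U_0(k)\ge\theta_1/2$. Hence $T(p)\asymp N/\gamma\asymp(N/L)^{1/3}T_0(p)$. ∎
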